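# On the Overlap Needed for the Time-domain Decomposition of Cheap Parabolic Control Problems

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Cutting the time horizon into pieces is a natural way to distribute a large optimal control problem over many processors. How long the pieces must be depends on how far in time the optimality system carries a perturbation. We study this question for the evolution equation

$$\partial_t y+(A+\sigma)y=Bu+f,\quad t\in(0,T),\qquad y(0)=y_0, \tag{1}$$

with the objective functional

$$F(u)=\frac12\int_0^T\|u\|^2\,dt+\frac{\alpha}{2}\int_0^T\|Cy-\hat y\|^2\,dt+\frac{\alpha_2}{2}\|Dy(T)-\hat y_T\|^2. \tag{2}$$

All operators are independent of time and act between real Hilbert spaces, which we complexify when needed. The operator $A$ is m-accretive; examples are positive semi-definite, possibly non-symmetric matrices and accretive advection-diffusion operators. The number $\sigma>0$ is a reaction coefficient, such as the decay rate of a pollutant. We assume that $B$, $C$ and $D$ have norm at most one, that $\alpha\ge16$ and that $0\le\alpha_2\le\alpha$. Our interest is in *cheap control*, where the regularization parameter $1/\alpha$ is very small. The optimal control is $u=B^*\lambda$, where

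$$\partial_t\lambda-(A+\sigma)^*\lambda=\alpha C^*(Cy-\hat y),\qquad \lambda(T)+\alpha_2D^*Dy(T)=\alpha_2D^*\hat y_T. \tag{3}$$

Schwarz methods in time for (1), (3) are best understood when $B=C=I$. Gander and Kwok [4] analyzed them for symmetric $A$, and Lu and Vanzan [12] studied their weak scalability. Kwok [10] used energy estimates to treat non-symmetric $A$, and obtained the two-subdomain contraction factor $3-2\sqrt2$ for every $\alpha$. For control and observation over subsets, [10] states a sufficient condition for convergence on two sub-intervals, without a rate. It also tests the method with many sub-intervals on a pollution tracking problem, in which the source and the sensor lie apart.

A second line of work uses overlapping sub-intervals [2, 14, 18]. The convergence proofs in [14, 18] rest on the exponential decay of perturbations in time, which also underlies the turnpike property [15, 5]. Uniformity of this decay with respect to the coefficients of the equation is studied in [7]. For general $B$ and $C$, however, the bounds on the decay rate that are known to us deteriorate like a power of $\alpha$. For a fixed finite-dimensional system, the limit $\alpha\to\infty$ is governed by the zeros of the transfer function [9], but this gives no estimate for a PDE or for a family of discretizations.

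In this paper, we show that for most values of $\sigma$ the power of $\alpha$ can be replaced by a power of $\log\alpha$. Consider a second-order parabolic equation on a bounded Lipschitz domain in $\mathbb R^d$, with bounded measurable coefficients, and with arbitrary control and observation operators whose supports are a positive distance apart. We prove that for almost every $\sigma$, every $\varepsilon>0$ and all sufficiently large $\alpha$, perturbations decay at the rate $(\log\alpha)^{-d-2-\varepsilon}$. An overlap of $(\log\alpha)^{d+3+\varepsilon}$ then halves the error in each Schwarz iteration, whatever the horizon and the number of sub-intervals (Theorem 3). The theorem also covers intersecting regions with disjoint boundaries, for Dirichlet conditions and Lipschitz diffusion coefficients. It further covers sectorial systems with finitely many actuators or sensors, with bounds independent of the state dimension.

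In this generality, neither the exceptional values of $\sigma$ nor the logarithms can be removed (Theorem 6). We also identify two settings, both with separated regions, in which no $\sigma$ is exceptional: uniform flow in free space or along a straight shore, with regions of arbitrary Lipschitz shape (Theorem 4), and general flow in a straight channel, with regions that span its cross-section (Theorem 5). All results concern the problem in continuous time, with exact local solves.

Our starting point is the energy identity of [10]. We measure its boundary term by the speed at which the graph of the transfer function turns as the frequency varies. Viewing this graph as a holomorphic curve goes back to Martin and Hermann [13], and frequency-wise distances between graphs are standard in robust control [16]. We then bound the area of the curve, as in the Ahlfors–Shimizu form of Nevanlinna theory [6]. The conclusion is similar in spirit to the Helmholtz estimates of [11], which hold for most wavenumbers.

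## 2 Overlapping Schwarz Methods in Time for Control

We add overlap to the method of [10]. Let $0=\beta_0<\dots<\beta_N=T$ with $\beta_j-\beta_{j-1}\ge2\delta$, and let $I_j=(t_j^-,t_j^+)=(\beta_{j-1}-\delta,\beta_j+\delta)\cap(0,T)$. For $n=1,2,\dots$, the method performs two steps.

1. Solve the differential equations in (1) and (3) on all $I_j$ in parallel, subject to
$$(y_j^n-q\lambda_j^n)(t_j^-)=g_j^{n-1},\qquad(\lambda_j^n+py_j^n)(t_j^+)=h_j^{n-1}. \tag{4}$$
At $t=0$ and $t=T$, keep the original conditions instead.

2. Exchange data between neighbours:
$$g_j^n=(y_{j-1}^n-q\lambda_{j-1}^n)(t_j^-),\qquad h_j^n=(\lambda_{j+1}^n+py_{j+1}^n)(t_j^+). \tag{5}$$

We allow any $p,q\in[0,\alpha]$, which includes Dirichlet conditions and the optimized parameters of [10]. Each local problem has a unique mild solution, because it is the optimality system of a strongly convex quadratic problem. (For $q>0$, the initial value acts as an additional control.) We measure the error by
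$$e_n=\max_j\big(\|g_j^n-g_j\|+\|h_j^n-h_j\|\big),$$
where $g_j$ and $h_j$ are the traces of the exact solution, and the terms at $t=0$ and $t=T$ are zero.

From now on, $\mu>0$ is fixed and $\sigma\in[\mu,2\mu]$. The constants denoted by $M$ or implied by $\lesssim$ never depend on $\alpha$, $T$, $N$ or $\delta$, and they are uniform in $\sigma$ unless stated otherwise.

## 2.1 Energy Estimates

In this subsection, the constants depend only on $\mu$. On a sub-interval $I=(t_0,t_1)$, the error satisfies

$$\partial_ty+(A+\sigma)y=BB^*\lambda,\qquad\partial_t\lambda-(A+\sigma)^*\lambda=\alpha C^*Cy, \tag{6}$$

with $y(t_0)-q\lambda(t_0)=g$ and $\lambda(t_1)+Py(t_1)=h$. Here $P$ is $pI$ or $\alpha_2D^*D$, and $q=0$ if $t_0=0$. Integrating the derivative of $(y,\lambda)$ gives the energy identity

$$E^2:=\int_I\big(\|B^*\lambda\|^2+\alpha\|Cy\|^2\big)dt+(Py(t_1),y(t_1))+q\|\lambda(t_0)\|^2=(y(t_1),h)-(g,\lambda(t_0)).$$

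We have $\|y(t_0)\|\le\|g\|+\sqrt\alpha E$ and $\|\lambda(t_1)\|\le\|h\|+\sqrt\alpha E$. Since $\|e^{-t(A+\sigma)}\|\le e^{-\mu t}$, Duhamel's formula bounds the $L^2$ and $L^\infty$ norms of $y$ and $\lambda$ by a multiple of $\|g\|+\|h\|+\sqrt\alpha E$. Inserting this into the identity gives $E\lesssim\sqrt\alpha(\|g\|+\|h\|)$, and therefore

$$\|y\|_{L^2\cap L^\infty(I)}+\|\lambda\|_{L^2\cap L^\infty(I)}\lesssim\alpha(\|g\|+\|h\|). \tag{7}$$

To obtain decay inside $I$, we compare the boundary term $(y,\lambda)$ with the energy, one frequency at a time. For $\operatorname{Re}s>0$, let

$$G(s)=C(s+A)^{-1}B,\qquad X=\sqrt\alpha\,G,\qquad\kappa(s)=\big\|(I+XX^*)^{-1/2}X'(I+X^*X)^{-1/2}\big\|. \tag{8}$$

If $y=(s+A)^{-1}Bu$ and $\lambda=\sqrt\alpha(\bar s+A^*)^{-1}C^*v$, then $(X'u,v)=-(y,\lambda)$. Hence

$$\kappa(s)=\sup\big\{|(y,\lambda)|:\ \|u\|^2+\alpha\|Cy\|^2\le1,\ \ \|v\|^2+\|B^*\lambda\|^2\le1\big\}. \tag{9}$$

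This quantity also has a geometric meaning. Let $W(s)u=(u,X(s)u)$, and let $\Pi=W(W^*W)^{-1}W^*$ be the orthogonal projection onto the graph of $X(s)$. Then $d\Pi$ is the sum of $(I-\Pi)\,dW\,(W^*W)^{-1}W^*$ and its adjoint. These are the two off-diagonal blocks of $d\Pi$. The map $v\mapsto(-X^*v,v)$ parametrizes the orthogonal complement of the graph, so

$$\|d\Pi\|=\kappa(s)\,|ds|. \tag{10}$$

We call $\gamma\in(0,\mu/4]$ an *admissible rate* for $(\sigma,\alpha)$ if

$$\kappa(s)\le\frac1{4\gamma}\qquad\text{whenever }|\operatorname{Re}s-\sigma|\le\gamma .$$

Every smaller rate is then admissible too. The next theorem justifies the name.

**Theorem 1.** *Let $\gamma$ be an admissible rate for $(\sigma,\alpha)$. Then the solution of (6) satisfies*

$$\|y(t)\|+\|\lambda(t)\|\le M\alpha^4e^{-\gamma\operatorname{dist}(t,\partial I)}(\|g\|+\|h\|),\qquad t\in I. \tag{11}$$

*Consequently, for every $T$ and $N$, the method (4)–(5) satisfies $e_n\le\rho\,e_{n-1}$ with $\rho=M\alpha^5e^{-\gamma\delta}$.*

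*Proof.* Let $|\operatorname{Re}z|\le\gamma$, and use the subscripts 1 and 2 for values at $s_1=\sigma+z$ and $s_2=\sigma-\bar z$. These points are at most $2\gamma$ apart, so $\|\Pi_1-\Pi_2\|\le1/2$ by (10). The operators $V_i=W_i(I+X_i^*X_i)^{-1/2}$ are isometries onto the two graphs. Thus $V_2^*V_1$ and its adjoint are bounded below by $1/2$. From
$$I+X_2^*X_1=(I+X_2^*X_2)^{1/2}\,V_2^*V_1\,(I+X_1^*X_1)^{1/2}$$
we conclude that $\|(I+X_2^*X_1)^{-1}\|\le2$.

Now add sources $f_1,f_2$ to the right-hand sides of (6), and replace $\partial_t$ by $z$. With $R_i=(s_i+A)^{-1}$ and $u=B^*\lambda$, the resulting system is equivalent to
$$y=R_1(Bu+f_1),\qquad\lambda=-R_2^*(\alpha C^*Cy+f_2),\qquad(I+X_2^*X_1)u=-B^*R_2^*(\alpha C^*CR_1f_1+f_2).$$
Since $\|R_i\|\le2/\mu$, its solution operator is holomorphic in $z$ and has norm $\lesssim\alpha^2$ on $|\operatorname{Re}z|\le\gamma$. By the Paley–Wiener theorem, the corresponding Fourier multiplier $\mathcal K$ on the whole time axis satisfies
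$$\|e^{\pm\gamma t}\mathcal K\phi\|_{L^2}\lesssim\alpha^2\|e^{\pm\gamma t}\phi\|_{L^2} \tag{12}$$
for compactly supported $\phi$.

Let $\ell=\operatorname{dist}(t,\partial I)$. By (7), we may assume that $\ell>2$. Let $\chi$ be the piecewise linear cut-off that equals one on $(t_0+1,t_1-1)$ and vanishes outside $I$. The pair $(\chi y,\chi\lambda)$ equals $\mathcal K\phi_0+\mathcal K\phi_1$, where $\phi_0$ and $\phi_1$ are the parts of $(\chi'y,\chi'\lambda)$ near $t_0$ and $t_1$. Apply (12) with the plus sign to $\phi_0$ and with the minus sign to $\phi_1$. Together with (7), this bounds $y$ and $\lambda$ in $L^2(t-1,t+1)$ by $M\alpha^3e^{-\gamma\ell}(\|g\|+\|h\|)$. To obtain (11), average the inequalities
$$\|y(t)\|\le\|y(t-\theta)\|+\int_{t-1}^t\|\lambda\|,\qquad\|\lambda(t)\|\le\|\lambda(t+\theta)\|+\alpha\int_t^{t+1}\|y\|$$
over $\theta\in(0,1)$.

Finally, each trace in (5) is taken at distance at least $\delta$ from both ends of the neighbouring sub-interval. Since $p,q\le\alpha$, the bound on $e_n$ follows. □

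*Remark.* By (7), the errors in $y_j^n$ and $\lambda_j^n$ are $\lesssim\alpha e_{n-1}$, uniformly in time. For time-independent data, (11) applies to the difference between the optimal trajectory and the stationary optimum, so it is also a turnpike estimate.

## 2.2 Choice of Overlap and Convergence Rates

By Theorem 1, an overlap $\delta\ge M\gamma^{-1}\log\alpha$ gives $\rho\le1/2$. The trivial bound $\kappa\le\|X'\|\lesssim\sqrt\alpha$ provides an admissible rate of order $\alpha^{-1/2}$. To do better, we show that $\kappa$ can be large only near a limited number of points, because each such point uses up a fixed amount of the area

$$\mathcal A(\alpha)=\iint_{\mathcal S}\kappa^2,\qquad\mathcal S=\{s:\ \mu/2\le\operatorname{Re}s\le3\mu\}.$$

**Theorem 2.** *Let $0<\gamma\le\mu/4$. The set of $\sigma\in[\mu,2\mu]$ for which $\gamma$ is not admissible has measure at most $500\,\gamma\,\mathcal A(\alpha)$.*

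*Proof.* Write $\mathbb D(s,\varrho)$ for the disc with centre $s$ and radius $\varrho$. Call $s_0$ *bad* if $\mu-\gamma\le\operatorname{Re}s_0\le2\mu+\gamma$ and $\kappa(s_0)>1/(4\gamma)$. We claim that every bad point satisfies
$$\iint_{\mathbb D(s_0,\gamma)}\kappa^2\ge\frac{\pi}{256}. \tag{13}$$

As in Zalcman's rescaling argument [17], let $s_1$ maximize $(\gamma-|s-s_0|)\kappa(s)$ over the closed disc. Put $\varrho_1=\gamma-|s_1-s_0|$ and $\kappa_1=\kappa(s_1)$. Then $\varrho_1\kappa_1>1/4$, and $\kappa\le2\kappa_1$ on $\mathbb D(s_1,\varrho_1/2)$. Let $\varrho=1/(8\kappa_1)$, which is less than $\varrho_1/2$. By (10), $\|\Pi(s)-\Pi(s_1)\|\le1/4$ on $\mathbb D(s_1,\varrho)$.

On this disc, the range of $\Pi(s)$ is therefore the graph, over the range of $\Pi(s_1)$, of the holomorphic function
$$Y(s)=(I-\Pi(s_1))W(s)\,[\Pi(s_1)W(s)]^{-1}.$$
We have $Y(s_1)=0$ and $\|Y\|\le1$. By (10), $\kappa$ depends only on $\Pi$, so formula (8) also holds with $Y$ in place of $X$. Hence $\|Y'\|\le2\kappa$ and $\|Y'(s_1)\|=\kappa_1$. The mean value inequality for $\|Y'\|^2$ gives
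$$\frac{\pi}{64}=\pi\varrho^2\kappa_1^2\le4\iint_{\mathbb D(s_1,\varrho)}\kappa^2,$$
which proves (13).

Choose a maximal set of bad points at mutual distances at least $2\gamma$. The discs of radius $\gamma$ around them are disjoint and lie in $\mathcal S$, so there are at most $256\mathcal A/\pi$ such points. If $\gamma$ is not admissible for $\sigma$, then $\sigma$ lies within $3\gamma$ of the real part of one of them. Since $6\cdot256/\pi<500$, the theorem follows. □

It remains to bound the area, and this is where parabolicity enters. We consider three classes of problems. In the last two,
$$Ay=-\nabla\cdot(a\nabla y)+b\cdot\nabla y+a_0y$$
on a bounded Lipschitz domain $\Omega\subset\mathbb R^d$. The coefficients are real, bounded and measurable, $a$ is uniformly elliptic, and the associated form $\mathfrak a$ satisfies $\operatorname{Re}\mathfrak a(v,v)\ge0$.

(a) *Finitely many actuators or sensors.* One of $B$ and $C$ has rank at most $r$, where $r\ge1$, and $|\operatorname{Im}(Av,v)|\le M_A(\operatorname{Re}(Av,v)+\|v\|^2)$ for all $v$ in the domain of $A$.

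(b) *Separated supports.* The boundary conditions are of Dirichlet, Neumann or mixed type. The operators $B$ and $C$ are arbitrary, subject to $B=1_{\omega_c}B$ and $C=C1_{\omega_o}$ for measurable sets with $\operatorname{dist}(\omega_c,\omega_o)>0$.

(c) *Regions with disjoint boundaries.* The boundary conditions are of Dirichlet type, $a$ is Lipschitz, and $B=1_{\omega_c}$, $C=1_{\omega_o}$. The open sets $\omega_c,\omega_o\subset\mathbb R^d$ may intersect, but $\partial\omega_c\cap\partial\omega_o\cap\overline\Omega=\emptyset$.

**Theorem 3.** *Let $\Lambda(\alpha)=r(\log\alpha)^2$ in case (a), and $\Lambda(\alpha)=(\log\alpha)^{d+1}\log\log\alpha$ in cases (b) and (c).*

(i) *For each $\alpha\ge16$ and $\eta\in(0,1)$, the rate $\gamma=\eta/(M\Lambda(\alpha))$ is admissible for all $\sigma\in[\mu,2\mu]$ outside a set of measure at most $\eta$. In case (a), $M$ depends only on $\mu$ and $M_A$. In the other cases, it depends only on $\mu$, $A$ and the two regions.*

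(ii) *For almost every $\sigma>0$ and every $\varepsilon>0$, the following holds for all sufficiently large $\alpha$. The estimate (11) is valid with $\gamma=(\log\alpha)^{-d-2-\varepsilon}$. If*
$$\delta\ge(\log\alpha)^{d+3+\varepsilon},$$
*then the method (4)–(5) satisfies $e_n\le2^{-n}e_0$ for every $T$, every $N$ and all $p,q\in[0,\alpha]$. In case (a), these exponents are to be read with $d=1$.*

*Proof. Step 1: a formula for the area.* Suppose that $X(s)$ is locally bounded in the Hilbert–Schmidt norm, as will be verified below. It is then holomorphic in that norm. Set
$$\Phi(s)=\log\det(I+X^*X)\ge0.$$
We have $\partial_s\Phi=\operatorname{tr}[(I+X^*X)^{-1}X^*X']$. Differentiating with respect to $\bar s$ and using $I-X(I+X^*X)^{-1}X^*=(I+XX^*)^{-1}$ gives
$$\tfrac14\Delta\Phi=\operatorname{tr}\big[(I+X^*X)^{-1}X'^*(I+XX^*)^{-1}X'\big]\ge\kappa^2. \tag{14}$$

The numerical range of $A$ lies in a set $Z=\{\zeta:\operatorname{Re}\zeta\ge0,\ |\operatorname{Im}\zeta|\le M_A(1+\operatorname{Re}\zeta)\}$. In cases (b) and (c), this follows from Gårding's inequality and holds for the form $\mathfrak a$ as well. For $s\in\mathcal S$, let $\mathbb D_s=\mathbb D(s,c_0(1+|s|))$, and let $\mathcal S^+$ be the union of the doubled discs $2\mathbb D_s$. If $c_0>0$ is small enough, then
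$$\operatorname{dist}(-s,Z)\gtrsim1+|s|,\qquad\|(s+A)^{-1}\|\lesssim(1+|s|)^{-1}\qquad\text{on }\mathcal S^+. \tag{15}$$
Thus $X$, $\kappa$ and $\Phi$ extend to $\mathcal S^+$.

Test (14) against a smooth non-negative cut-off that equals one on $\mathbb D_s$ and is supported in $2\mathbb D_s$. Two integrations by parts give $\iint_{\mathbb D_s}\kappa^2\lesssim\sup_{\mathcal S^+}\Phi$. For $R\ge2$, the set $\mathcal S\cap\{|s|\le R\}$ is covered by $\lesssim\log R$ of these discs. Therefore
$$\mathcal A(\alpha)\lesssim\log R\cdot\sup_{\mathcal S^+}\Phi+\iint_{\mathcal S\cap\{|s|>R\}}\|X'\|^2. \tag{16}$$

*Step 2: case (a).* Here $\Phi\le r\log(1+\|X\|^2)\lesssim r\log\alpha$ and $\|X'\|\lesssim\sqrt\alpha\,|s|^{-2}$. Taking $R=\alpha$ in (16) gives $\mathcal A\lesssim\Lambda$, and (i) follows from Theorem 2.

*Step 3: case (b).* We show that $G(s)$ is close to an operator of low rank, a property familiar from hierarchical matrices [3]. We use an Agmon weight [1]. Let $\varphi$ be a Lipschitz function that equals zero on $\omega_c$ and one on $\omega_o$. For $k\ge1$ and $s\in\mathcal S^+$, put $y=(s+A)^{-1}Bu$ and $w=e^{k\varphi}y$. Testing the equation for $y$ with $e^{k\varphi}w$ gives
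$$\mathfrak a(e^{-k\varphi}w,e^{k\varphi}w)+s\|w\|^2=(Bu,w).$$
The first term differs from $\mathfrak a(w,w)$ by at most $M(k\|w\|\|\nabla w\|+k^2\|w\|^2)$.

By (15), $|\mathfrak a(w,w)+s\|w\|^2|\gtrsim(1+|s|)\|w\|^2$. By the triangle inequality, the same expression also controls $|\mathfrak a(w,w)|$, and hence $\|w\|_{H^1}^2$. Young's inequality now yields
$$\|w\|_{H^1}^2+|s|\,\|w\|^2\le M_0\big(k^2\|w\|^2+\|u\|^2\big). \tag{17}$$

The $j$th singular value of the embedding $H^1(\Omega)\subset L^2(\Omega)$ is $\lesssim j^{-1/d}$. Hence $\lesssim k^d$ linear conditions on $u$ ensure that $\|w\|_{H^1}^2\ge2M_0k^2\|w\|^2$. Under these conditions, (17) gives $\|w\|\le\|u\|$, so that $\|Cy\|\le e^{-k}\|u\|$. If $|s|\ge2M_0k^2$, the same bound holds without any conditions. Since $k$ is arbitrary, there is $c>0$ such that the singular values of $G$ satisfy
$$\varsigma_j(G(s))\lesssim e^{-cj^{1/d}},\qquad\|G(s)\|\lesssim e^{-c\sqrt{|s|}}\qquad\text{on }\mathcal S^+ .$$

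The first bound gives $\Phi=\sum_j\log(1+\alpha\varsigma_j^2)\lesssim(\log\alpha)^{d+1}$. By the second bound and Cauchy's estimate, the last integral in (16) is $\lesssim1$ when $R=M(\log\alpha)^2$ with $M$ large. Thus $\mathcal A\lesssim\Lambda$, and (i) again follows from Theorem 2.

*Step 4: case (c).* We reduce this case to (b). The compact set $\overline\Omega\setminus(\omega_c\cup\omega_o)$ does not meet $\overline{\omega_c}\cap\overline{\omega_o}$. It therefore has an open neighbourhood $U$ such that $\omega_c\cap U$ and $\omega_o\cap U$ are a positive distance apart. Let $\tilde\kappa$ be the function (8) for these two smaller regions. We claim that
$$\kappa\lesssim1+\tilde\kappa\qquad\text{on }\mathcal S. \tag{18}$$

Let $y$ and $\lambda$ satisfy the constraints in (9). Then
$$\|y\|_{H^1}\lesssim1,\qquad\|y\|_{L^2(\omega_o)}\le\alpha^{-1/2},\qquad\|\lambda\|_{H^1}\lesssim\alpha^{1/2},\qquad\|\lambda\|_{L^2(\omega_c)}\le1, \tag{19}$$
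where all sets are understood to be intersected with $\Omega$. Choose a real $\chi\in C_c^\infty(U)$ that equals one near $\overline\Omega\setminus(\omega_c\cup\omega_o)$. By (19), $|(y,\lambda)-(\chi y,\chi\lambda)|\lesssim1$.

The commutators of $\chi$ with $A$ and $A^*$ are first-order operators with bounded coefficients. Their support in $\overline\Omega$ splits into compact sets $K_c\subset\omega_c\setminus\overline{\omega_o}$ and $K_o\subset\omega_o\setminus\overline{\omega_c}$. The equation for $y$ is homogeneous near $K_o$, and the equation for $\lambda$ is homogeneous near $K_c$. Caccioppoli's inequality holds uniformly for $\operatorname{Re}s>0$, and gives $\|y\|_{H^1(K_o)}\lesssim\alpha^{-1/2}$ and $\|\lambda\|_{H^1(K_c)}\lesssim1$.

Now set
$$\tilde y=(s+A)^{-1}\big(\chi Bu+1_{K_c}[A,\chi]y\big),\qquad\tilde\lambda=(\bar s+A^*)^{-1}\big(\sqrt\alpha\,\chi C^*v+1_{K_o}[A^*,\chi]\lambda\big).$$
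Then $\|\chi y-\tilde y\|\lesssim\alpha^{-1/2}$ and $\|\chi\lambda-\tilde\lambda\|\lesssim1$. Hence $|(\chi y,\chi\lambda)-(\tilde y,\tilde\lambda)|\lesssim1$. Moreover, up to constant factors, $\tilde y$ and $\tilde\lambda$ satisfy the constraints in (9) for the smaller regions. This proves (18). A fixed fraction of any admissible rate for the smaller regions is therefore admissible for the original ones, and (i) follows.

*Step 5: proof of (ii).* Apply (i) with $\alpha=e^k$ and $\eta=k^{-1-\varepsilon/4}$ for $k=3,4,\dots$, and call the resulting rates $\gamma_k$. By the Borel–Cantelli lemma, almost every $\sigma\in[\mu,2\mu]$ belongs to only finitely many of the exceptional sets.

If $\alpha$ increases by a factor of at most $e$, then $(y,\lambda)$ in (9) grows by a factor of at most $\sqrt e<2$, and the constraints on $u$ and $v$ become stronger. Thus, for such $\sigma$ and large $k$, the rate $\gamma_k/2$ is admissible for all $\alpha\in[e^k,e^{k+1}]$. This rate eventually exceeds $(\log\alpha)^{-d-2-\varepsilon/2}$, and both claims follow from Theorem 1. To conclude, let $\mu$ run over the powers of two and $\varepsilon$ over a sequence tending to zero. □

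*Remark.* Case (a) applies directly to semi-discrete systems with a mesh-independent $M_A$, such as pollution tracking with one source. The bound on the measure of the exceptional set is then mesh-independent, although the set itself may change with the mesh. If $\|C\|$ grows under refinement, as it does for a point sensor, it can be absorbed into $\alpha$ and enters only through a logarithm.

## 3 More Convergence Results

Theorem 3 does not say which values of $\sigma$ are exceptional. We now describe two settings in which there are none. In both, $B=1_{\omega_c}$ and $C=1_{\omega_o}$.

*Uniform Flow.* For constant coefficients, a change of frequency is equivalent to a dilation of space. This is the mechanism behind Rellich's identity, and it lets us bound $\kappa$ for regions of any Lipschitz shape.

**Theorem 4.** *Let $A=-\Delta+b\cdot\nabla$ with constant $b$. Suppose that either $\Omega=\mathbb R^d$, or $\Omega$ is a half-space with Dirichlet or Neumann conditions and $b$ is parallel to $\partial\Omega$. Let $\omega_c,\omega_o\subset\Omega$ be bounded Lipschitz open sets with disjoint closures. Then $\gamma=1/(M(\log\alpha)^2)$ is admissible for every $\sigma\in[\mu,2\mu]$ and $\alpha\ge16$. In particular, an overlap of order $(\log\alpha)^3$ gives $\rho\le1/2$.*

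*Proof.* Let $s\in\mathcal S$ and $\zeta=s+|b|^2/4$. In $\mathbb R^d$, the kernel of $(s+A)^{-1}$ is $\mathcal R=e^{b\cdot(x-x')/2}\,\Gamma$, where
$$\Gamma(x,x',\zeta)=\int_0^\infty(4\pi t)^{-d/2}e^{-\zeta t-|x-x'|^2/4t}\,dt.$$
In a half-space, we place the origin on the boundary and add or subtract the mirror image. In either case, $\Gamma(\theta x,\theta x',\zeta)=\theta^{2-d}\Gamma(x,x',\theta^2\zeta)$ for $\theta>0$. Differentiating at $\theta=1$ gives
$$2\zeta\,\partial_s\mathcal R=(d-2)\mathcal R+x\cdot(\nabla_x-b/2)\mathcal R+x'\cdot(\nabla_{x'}+b/2)\mathcal R.$$
Multiply by $\sqrt\alpha\,u(x')\overline{v(x)}$ and integrate over $x\in\omega_o$, $x'\in\omega_c$. Since $|\zeta|\ge\mu/2$, the functions in (9) satisfy
$$|(y,\lambda)|\lesssim\sqrt\alpha\,\|y\|_{H^1(\omega_o)}\|v\|+\|u\|\,\|\lambda\|_{H^1(\omega_c)}. \tag{20}$$

Because the regions are separated, the formula for $\Gamma$ shows that $y$ extends holomorphically to a fixed complex neighbourhood of $\overline{\omega_o}$. There it is bounded by $M\|u\|$, uniformly in $s$. Fix a sufficiently small $\ell>0$, and let $J\subset\omega_o$ be a segment with direction $e$ and length between $\ell$ and $2\ell$. Approximate $y$ on $J$ by its Taylor polynomial of degree $m$, and apply the $L^2$ Markov inequality to that polynomial. This gives
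$$\|\partial_ey\|_{L^2(J)}\lesssim m^2\|y\|_{L^2(J)}+2^{-m}\|u\|.$$

By the cone property of Lipschitz sets, there is a finite set of directions with the following property: for each $x\in\omega_o$, it contains $d$ linearly independent directions $e$ with $[x,x+\ell e]\subset\omega_o$. On each line in one of these directions, we cut the components of $\omega_o$ of length at least $\ell$ into segments $J$ as above. Fubini's theorem then gives
$$\|y\|_{H^1(\omega_o)}\lesssim m^2\|y\|_{L^2(\omega_o)}+2^{-m}\|u\|.$$
In the same way, $\|\lambda\|_{H^1(\omega_c)}\lesssim m^2\|\lambda\|_{L^2(\omega_c)}+2^{-m}\sqrt\alpha\,\|v\|$. Taking $m=\lceil\log\alpha\rceil$ and using (20), we obtain $\kappa\lesssim(\log\alpha)^2$ on $\mathcal S$. □

*Straight Channels.* When both regions span the cross-section of a channel, the flow may vary in space, and the decay rate does not deteriorate at all.

**Theorem 5.** *Let $\Omega$ be the product of a bounded interval and a bounded Lipschitz domain $\Sigma\subset\mathbb R^{d-1}$. Let $A=-\Delta+b\cdot\nabla+a_0$ be accretive, with Dirichlet conditions, $b$ Lipschitz and $a_0$ bounded. Let $\omega_c=J_c\times\Sigma$ and $\omega_o=J_o\times\Sigma$ be subsets of $\Omega$, where $J_c$ and $J_o$ are non-empty open intervals with disjoint closures. Then one rate $\gamma>0$ is admissible for all $\sigma\in[\mu,2\mu]$ and $\alpha\ge16$. In particular, an overlap of order $\log\alpha$ gives $\rho\le1/2$.*

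*Proof.* Choose the axial coordinate $x_1$ so that $J_c$ ends at $0$ and $J_o$ begins at $\ell>0$. Let $s\in\mathcal S$. We first show that, for $k\ge k_0$ and all $v$ in the domain of $A$ that vanish near both ends of the channel,
$$k\|e^{kx_1}v\|\lesssim\|e^{kx_1}(s+A)v\|. \tag{21}$$

We convexify the weight as in [8]. Let $\varphi=kx_1+\tau x_1^2/2$ and $w=e^\varphi v$. Then $e^\varphi(i\operatorname{Im}s-\Delta)v=L_+w+L_-w$, where
$$L_+=-\Delta-\varphi'^2,\qquad L_-=i\operatorname{Im}s+2\varphi'\partial_1+\tau .$$
Integration by parts gives $2\operatorname{Re}(L_+w,L_-w)=4\tau\|\partial_1w\|^2+4\tau\|\varphi'w\|^2$. For $k$ large in terms of $\tau$, we have $k/2\le\varphi'\le2k$ and $k^2\ge\tau$. Since
$$\|\nabla w\|^2=(L_+w,w)+\|\varphi'w\|^2\le k^{-2}\|L_+w\|^2+5k^2\|w\|^2,$$
it follows that $\tau(\|\nabla w\|^2+k^2\|w\|^2)\le6\|L_+w+L_-w\|^2$. The terms involving $b$, $a_0$ and $\operatorname{Re}s$ have norm $\lesssim\|\nabla w\|+k\|w\|$, with a constant independent of $\tau$. Fixing $\tau$ large absorbs them and proves (21).

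Now let $y$ and $\lambda$ satisfy the constraints in (9), so that (19) holds. Let $\chi(x_1)$ rise from zero to one inside $J_o$. Then $(s+A)(\chi y)=[A,\chi]y$, which has norm $\lesssim\alpha^{-1/2}$ by Caccioppoli's inequality. Hence $\|y\|_{L^2(x_1>\ell)}\lesssim\alpha^{-1/2}$, and likewise $\|\lambda\|_{L^2(x_1<0)}\lesssim1$. These two parts of $\Omega$ therefore contribute $\lesssim1$ to $(y,\lambda)$.

For the middle part $\Omega_m=(0,\ell)\times\Sigma$, define $k$ by $k^2e^{k\ell}=\sqrt\alpha$. We may assume that $k$ is large, since $\kappa\lesssim\sqrt\alpha$ in any case. Apply (21) to $\chi y$, where $\chi$ now rises to one on a fixed subinterval of $J_c$ and falls to zero on $(\ell+1/k,\ell+2/k)$. On the latter layer, Caccioppoli's inequality gives $\|[A,\chi]y\|\lesssim k^2\|y\|_{L^2(\omega_o)}$. Thus
$$k\|e^{kx_1}y\|_{L^2(\Omega_m)}\lesssim1+k^2e^{k\ell}\alpha^{-1/2}=2.$$
The mirror argument, applied to $A^*$ and $\lambda/\sqrt\alpha$, gives $k\|e^{k(\ell-x_1)}\lambda\|_{L^2(\Omega_m)}\lesssim\sqrt\alpha$. The contribution of $\Omega_m$ is therefore $\lesssim k^{-2}e^{-k\ell}\sqrt\alpha=1$. Hence $\kappa\lesssim1$ on $\mathcal S$. □

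## 4 A Sharpness Example

We conclude with an example, built on the heat equation, which shows that both restrictions in Theorem 3 are needed. Logarithmic growth occurs for every $\sigma$ in an interval, and polynomial growth occurs on a dense set.

**Theorem 6.** *For each $d\ge2$, there is a problem of class (b), with $A=-\Delta$, that has the following property. For every $\sigma\in[1,2]$ and all large $\alpha$, the system (6) has a non-zero solution proportional to $e^{zt}$, with*
$$0<z\le M\,\frac{\log\log\alpha}{(\log\alpha)^d}.$$
*For $\sigma$ in a dense subset of $[1,2]$ and all $\alpha\ge\alpha_0(\sigma)$, one can take $z\le M(\sigma)\alpha^{-1/2}$.*

*Whenever such a solution exists, (11) fails for $\gamma>z$ with any prefactor independent of $I$. Moreover, if $e_n\le\rho\,e_{n-1}$ holds for all $N$ and all initial guesses on the partitions $\beta_j=j\ell$, then $\rho\ge e^{-z\ell}$.*

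*Proof.* Let $\Sigma=(0,\pi)^{d-1}$ and $\Omega=(0,3)\times\Sigma$, with Dirichlet conditions. Let $\omega_c=(0,1)\times\Sigma$, $\omega_o=(2,3)\times\Sigma$ and $C=1_{\omega_o}$. For $\nu\in\mathbb N^{d-1}$, let $\phi_\nu$ be the normalized Dirichlet eigenfunction of $\Sigma$ with eigenvalue $|\nu|^2$. Fix a non-zero, non-negative Gevrey function $\psi\in C_c^\infty(0,1)$ with $|\psi^{(j)}|\le M^{j+1}j^{2j}$, and put $\psi_\nu=\psi(x_1)\phi_\nu$.

For each sufficiently large power of two $k$, there are $N_k\asymp k^{d-1}$ modes with $k\le|\nu|<2k$. Number them by $l=0,\dots,N_k-1$, let $m=\lceil k/\log k\rceil$, and assign to the $l$th mode the polynomial
$$Q_\nu(s)=\prod_{j=0}^m\Big(1+\frac{j+l/N_k}{m}-s\Big).$$
The zeros of each $Q_\nu$ have spacing $1/m$. Together, the zeros belonging to one value of $k$ contain a grid of spacing $1/(mN_k)$ on $[1,2]$.

Let $B$ map the unit vector $u_\nu$ of $\ell^2$ to $Q_\nu(-A)\psi_\nu/\|Q_\nu(-A)\psi_\nu\|$. These images are orthonormal and supported in $\omega_c$. The Gevrey bound gives $\|Q_\nu(-A)\psi_\nu\|\le e^{Mk}$. The operator $(s+A)^{-1}(Q_\nu(-A)-Q_\nu(s))$ is a polynomial in $A$, so it maps $\psi_\nu$ to a function supported in $\omega_c$. Therefore
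$$G(s)u_\nu=Q_\nu(s)\,\frac{C(s+A)^{-1}\psi_\nu}{\|Q_\nu(-A)\psi_\nu\|}.$$
For real $s\in[1/2,3]$, the Green's function of $s+|\nu|^2-\partial_1^2$ on $(0,3)$ is positive. Its explicit formula shows that it is at least $e^{-Mk}$ on $(2,5/2)\times\operatorname{supp}\psi$. Hence, for $0\le z\le1/2$,
$$H(z):=1+\alpha\big(G(\sigma+z)u_\nu,\,G(\sigma-z)u_\nu\big)=1+\alpha\,Q_\nu(\sigma+z)Q_\nu(\sigma-z)\,w(z),\qquad w(z)\ge e^{-Mk}.$$

Different modes are orthogonal, so $H(z)=0$ means that $(I+X(\sigma-z)^*X(\sigma+z))u_\nu=0$. By the reduction in the proof of Theorem 1, this yields a non-zero solution of (6) proportional to $e^{zt}$.

Given $\sigma$ and $k$, choose $\nu$ such that $Q_\nu$ has a zero at distance $\epsilon\le1/(mN_k)\le1/(8m)$ from $\sigma$. Let $0<\epsilon'\le1/(4m)$. The points $\sigma\pm(\epsilon+\epsilon')$ lie on opposite sides of this zero, at distance at least $\epsilon'$ from it. They are at distance at least $1/(2m)$ from the other zeros of $Q_\nu$. Thus, for a constant $M_1$,
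$$H(\epsilon+\epsilon')\le1-\alpha\epsilon'^2(2m)^{-2m}e^{-Mk}\le1-\alpha\epsilon'^2e^{-2M_1k}.$$
Since $H(0)\ge1$, there is a root with
$$0<z<\epsilon+2e^{M_1k}\alpha^{-1/2},$$
provided that the last term is at most $1/(4m)$. For the first claim, take the largest $k$ with $M_1k\le\frac14\log\alpha$. For the second, let $\sigma$ be a zero of some $Q_\nu$ and keep that mode fixed, so that $\epsilon=0$.

Applying (11) to this solution at the midpoint of longer and longer intervals forces $\gamma\le z$. Finally, start the Schwarz method with errors equal to the Robin traces of this solution. On the interior sub-intervals, these errors have size $ce^{zj\ell}$, where $c>0$ by uniqueness of the local solutions. After $n$ iterations, they are unchanged for $n+2\le j\le N-n-1$. For large $N$, this gives $\rho^n\ge e_n/e_0\ge e^{-z(n+1)\ell}$. Letting $n\to\infty$ completes the proof. □

*Remark.* In this example, we may take $\varphi=\varphi(x_1)$ in (17) and argue mode by mode, which gives $\|G(s)u_\nu\|\lesssim e^{-c|\nu|}$. Hence $\Phi\lesssim(\log\alpha)^d$ and $\mathcal A\lesssim(\log\alpha)^d\log\log\alpha$. The rate that Theorem 2 provides for most $\sigma$ is therefore optimal here, up to a factor of order $(\log\log\alpha)^2$.

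The example uses a specially designed operator $B$. We do not know whether exceptional values of $\sigma$ occur when $B$ and $C$ are indicator functions of smooth regions in a general domain. Regions whose boundaries cross are also not covered by our results.

## References

[1] S. Agmon. *Lectures on Exponential Decay of Solutions of Second-Order Elliptic Equations*. Princeton University Press, 1982.

[2] A. T. Barker and M. Stoll. Domain decomposition in time for PDE-constrained optimization. *Comput. Phys. Commun.*, 197:136–143, 2015.

[3] M. Bebendorf and W. Hackbusch. Existence of $\mathcal H$-matrix approximants to the inverse FE-matrix of elliptic operators with $L^\infty$-coefficients. *Numer. Math.*, 95:1–28, 2003.

[4] M. J. Gander and F. Kwok. Schwarz methods for the time-parallel solution of parabolic control problems. In *Domain Decomposition Methods in Science and Engineering XXII*. Springer, 2016.

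[5] L. Grüne, M. Schaller, and A. Schiela. Exponential sensitivity and turnpike analysis for linear quadratic optimal control of general evolution equations. *J. Differential Equations*, 268:7311–7341, 2020.

[6] W. K. Hayman. *Meromorphic Functions*. Clarendon Press, 1964.

[7] M. Hernández and E. Zuazua. Uniform turnpike property and singular limits. 2023, `arXiv:2308.15257`.

[8] C. E. Kenig, J. Sjöstrand, and G. Uhlmann. The Calderón problem with partial data. *Ann. of Math.*, 165:567–591, 2007.

[9] H. Kwakernaak and R. Sivan. *Linear Optimal Control Systems*. Wiley, 1972.

[10] F. Kwok. On the time-domain decomposition of parabolic optimal control problems. In *Domain Decomposition Methods in Science and Engineering XXIII*. Springer, 2017.

[11] D. Lafontaine, E. A. Spence, and J. Wunsch. For most frequencies, strong trapping has a weak effect in frequency-domain scattering. *Comm. Pure Appl. Math.*, 74:2025–2063, 2021.

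[12] L.-D. Lu and T. Vanzan. Weak scalability of time parallel Schwarz methods for parabolic optimal control problems. 2026, `arXiv:2603.07768`.

[13] C. Martin and R. Hermann. Applications of algebraic geometry to systems theory: the McMillan degree and Kronecker indices of transfer functions as topological and holomorphic system invariants. *SIAM J. Control Optim.*, 16:743–755, 1978.

[14] S. Na, S. Shin, M. Anitescu, and V. M. Zavala. On the convergence of overlapping Schwarz decomposition for nonlinear optimal control. *IEEE Trans. Automat. Control*, 67:5996–6011, 2022.

[15] A. Porretta and E. Zuazua. Long time versus steady state optimal control. *SIAM J. Control Optim.*, 51:4242–4273, 2013.

[16] G. Vinnicombe. Frequency domain uncertainty and the graph topology. *IEEE Trans. Automat. Control*, 38:1371–1383, 1993.

[17] L. Zalcman. A heuristic principle in complex function theory. *Amer. Math. Monthly*, 82:813–817, 1975.

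[18] H. Zhao, M. Anitescu, and S. Na. Overlapping Schwarz scheme for linear-quadratic programs in continuous time. 2025, `arXiv:2510.04478`.
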